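# One Action per Region: An Undecidable Synthesis Problem in Planar Gridworlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest programmatic policy for a polygonal gridworld fixes one action in each region. Such policies are known to be insufficient in some gridworlds, and we ask whether one can recognise those gridworlds. One cannot. The existence of a winning region-based policy is undecidable in the plane, with a bounded number of regions, even when the target is known to be reachable. This remains true for policies described by a single real number, and for policies required to tolerate small errors. As a consequence, no computable function bounds the number of moves lost by using a winning region-based policy instead of an optimal one. Allowing $k$ actions per region, for any fixed $k$, does not restore decidability. The proof makes a planar spiral test whether a polynomial in an unknown slope is close to an integer, and encodes Hilbert's tenth problem in finitely many such tests.

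## 1 Introduction

Programmatic reinforcement learning looks for policies that are short programs. A small language is expected to make policies easy to read, to check and to find. Shabadi, Fijalkow and Matricon [12] started a theory of such languages for gridworlds: squares cut into convex regions, each with a cone of available actions. They briefly consider *region-based* policies, which pick one action per region. Their "double pass triangle" shows that these can fail, so they introduce a language of subgoals and loops, and give a polynomial size bound for its optimal programs.

Before using the richer language, one would like to know whether it is needed:

> Given a gridworld whose target is reachable, can we decide whether one action per region is enough?

Results from several fields suggest a positive answer.

- Fixing the actions gives a planar system with piecewise constant derivatives. For deterministic systems of this kind, reachability is decidable [1]. Undecidability was obtained in dimension three [1], and in dimension two for models with additional computational features [2].
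- Letting the agent change its action freely gives a planar differential inclusion. Reachability is decidable for broad classes of these [3, 10].
- A region-based policy is a memoryless policy for an agent that observes only its region. In finite environments, finding such a policy is NP-hard [7], but decidable.
- The position of the agent along an edge acts as a single register. For one-counter automata whose increments are unknown parameters, reachability is decidable [4].

**Contributions.** We prove that the answer is negative. Theorem 1 turns a Turing machine into a gridworld with a bounded number of regions and a reachable target. If the machine does not halt, no region-based policy wins. If it halts, an open set of region-based policies wins, and this set contains a policy from a fixed one-parameter family. Thus the planar decidability theorem of [1] does not extend to systems with even one unknown parameter. To our knowledge, undecidability was not known for any number of parameters.

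The trade-off between the size of a policy and its performance is raised as a question in [12]. Theorem 2 shows that for region-based policies the loss in performance has no computable bound. Theorem 3 extends undecidability to $k$ actions per region.

Three ingredients have precedents. Loops that add a parameter test divisibility in [4]. A single real parameter already gives undecidability for timed automata with several clocks [9]. Storing unknowns as the digits of one number is a classical Diophantine technique [5, 8]. The closest relatives of our arithmetic lemma are the one-variable undecidability theorems of Richardson [11] and Laczkovich [6]. They use nested periodic functions such as $\sin(x\sin x^n)$, whereas Lemma 6 uses only distances from Laurent polynomials to the integers.

**Outline.** Section 2 fixes the definitions. Section 3 builds gridworlds that run programs with one register, and Section 4 gives the three routines we need. Section 5 derives the theorems. The appendices contain the geometric construction, the arithmetic lemma and the extension to $k$ actions.

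## 2 Gridworlds and region-based policies

We use the model of [12], with rational coordinates. A square is divided into closed convex polygons with disjoint interiors, called *regions*. A side of a region may border several other regions. Each region $R$ has a cone $\mathtt{Actions}(R)$ generated by a subset of $\{\mathtt{LEFT},\mathtt{RIGHT},\mathtt{UP},\mathtt{DOWN}\}$. A *move* in $R$ goes from $z\in R$ to a different point $z'\in R$ with $z'-z\in\mathtt{Actions}(R)$. A *path* is a sequence of consecutive moves. It is *winning* if it leads from the initial state to the target region, and *clean* if it meets no vertex and runs along no edge.

A *region-based policy* $\pi$ selects an action $\pi(R)\in\mathtt{Actions}(R)$ for each $R$. It *wins* if there is a winning path whose moves in each region $R$ are positive multiples of $\pi(R)$. It *wins cleanly* if this path can be taken clean. Our positive instances will be won cleanly and our negative instances will not be won at all. The results therefore do not depend on how one breaks ties on edges and at vertices.

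We only need *simple* gridworlds, in which each region is of one of three kinds:

- a *wall* allows no direction;
- a *conveyor* allows one cardinal direction;
- a *free* region allows $\{\mathtt{RIGHT},\mathtt{UP}\}$ or $\{\mathtt{RIGHT},\mathtt{DOWN}\}$.

Choosing the zero action never helps. Up to scaling, a policy is thus given by one number $\theta\in[0,1]$ for each free region, standing for the action $(1-\theta,\pm\theta)$. The policy is *uniform* if all these numbers are equal.

**Lemma 1.** *Given a gridworld and an integer $p$, one can decide whether there is a winning path with at most $p$ moves. The same holds for paths following some region-based policy or, in a simple gridworld, some uniform policy.*

*Proof.* For each sequence of at most $p$ regions, the question is an existential sentence over the reals in the points of the path and the actions. Such sentences are decidable [13]. ∎

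## 3 Gridworlds that run programs

### 3.1 Inspiration

Picture an agent circling in a corridor of width $W$. One region of the corridor shifts it outwards by an amount $\Delta$ that depends on the chosen action. The exit is narrow. An agent that may change its action simply adjusts its last turn. A region-based policy must repeat the same shift, so its success depends on $W/\Delta$ modulo $1$.

We will arrange for $\Delta$ and $W$ to be prescribed polynomials in the action. This takes many free regions, and we must also force the policy to choose nearly the same $\theta$ in all of them.

### 3.2 Rings

A ring is a cyclic sequence of stages acting on a *height* $y$. Fix a bound $Y$. There are two kinds of stages.

- A *column* has a sign $s\in\{+1,-1\}$, a thickness $\gamma\in(0,1/10]$ and a top $Z\le Y$. For $y\in[1,Z]$, the agent chooses $u\in[0,\gamma]$ and the height becomes $(1-u)^{-s}y$, provided this lies in $[1,Z]$. Heights in $[Z+1,Y]$ pass unchanged.
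- A *junction* is a finite list of increasing affine bijections $f_i:[a_i,b_i]\to[c_i,d_i]$ between nondegenerate subintervals of $[1,Y+2]$, called its *pieces*. The pieces must be *ordered*: $b_i\le a_{i+1}$ and $d_i\le c_{i+1}$. A height $y\in[a_i,b_i]$ may become $f_i(y)$.

When no rule applies, the agent is stuck. A *ring* consists of columns $0,\dots,m$, each followed by a junction, together with an initial height in front of column $0$. If the last junction outputs a height in $[1,Y]$, the agent returns to column $0$. If it outputs a height in $[Y+1,Y+2]$, the run is winning.

**Lemma 2.** *From a ring with rational data one can compute a simple gridworld with one free region per column, whose winning paths correspond to the winning runs. Crossing a free region in direction $(1-\theta,\pm\theta)$ corresponds to choosing $u=\gamma\theta$. A run that uses only interior points of the intervals above gives a clean path. The number of regions is bounded in terms of the numbers of columns and pieces.*

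The proof is in Appendix A.

### 3.3 Register programs

Fix an integer $K\ge1$ and rationals $V\ge2$ and $0<\varepsilon\le1/10$. Let $m=4K$, and give all columns thickness $\varepsilon$. Column $0$ is negative. Columns $1,\dots,2K$ form the *first sweep* and columns $2K+1,\dots,4K$ form the *second sweep*. Each sweep has $K$ positive columns followed by $K$ negative ones. Write $s_j$ for the sign of column $j$. A region-based policy is a vector $(u_0,\dots,u_m)\in[0,\varepsilon]^{m+1}$, and we put $\lambda_j=(1-u_j)^{-s_j}$.

The height encodes a *row* $\rho\in\{1,\dots,r\}$ and a *register* $v\in[-V,V]$. For each row and each column we choose a rational *weight* $h\ge2V$. On both sides of that column, the pair $(\rho,v)$ is represented by the height $4^\rho(1+v/h)$. Crossing column $j$ then performs

$$v\ \longmapsto\ v+(\lambda_j-1)(v+h).\tag{1}$$

The heights of row $\rho$ lie in $4^\rho[1/2,3/2]$. Consecutive rows are separated by a factor of at least $4/3$, while $\lambda_j\in[9/10,10/9]$. Hence a column never moves the agent to another row. If (1) leaves $[-V,V]$, the agent is stuck at the next junction.

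We take $Y=2\cdot4^r$ and give columns $1,\dots,m$ the top $Y$. Column $0$ has top $\frac74 4^{r_0}$ for some $2\le r_0<r$. It therefore acts on the first $r_0$ rows and leaves the others unchanged.

A junction converts the encoding of one column into that of the next. By restricting its domain and composing with an affine map, it can also execute `assert` $v\in I$ for a closed interval $I$, and $v:=\alpha v+\beta$ for $\alpha>0$. By default, the last junction sends row $\rho$ to row $\rho+1$ and row $r$ to the winning interval, and the other junctions keep the row. These pieces are ordered. The run starts in row $1$ with $v=0$.

We use one form of loop, where $0<c<V$:

```
row ρ:     ... ; assert v ≤ 0
row ρ+1:   Repeat:
               first sweep
               if v ≥ c then (v := v − c; exit)
               second sweep
               assert v ≥ 0
row ρ+2:   second sweep ; ...
```

It is implemented by changing two junctions.

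- The junction after column $2K$ keeps the values $v\le c$ of row $\rho+1$ in that row, and sends the values $v\ge c$ to row $\rho+2$. At $v=c$ both options are allowed. The first sweep of row $\rho+2$ is unused and has no pieces.
- The last junction sends the values $v\le0$ of row $\rho$, and the values $v\ge0$ of row $\rho+1$, to the same values in row $\rho+1$.

In both junctions the pieces remain ordered, so Lemma 2 applies.

The agent passes a program *strictly* if all its comparisons are strict, including those with $\pm V$. A strict winning run gives a clean path. Since the run is finite and (1) is continuous, all sufficiently close policies then have strict winning runs too.

## 4 Computing with an unknown action

For a region-based policy, put

$$u=u_0,\qquad q=1-u,\qquad \xi_j=u_j-u,\qquad \eta=\max_j|\xi_j|.$$

The policy is uniform exactly when $\eta=0$.

All weights are chosen before $\varepsilon$. The constants in $O(\cdot)$ are computable from $K$, $V$, the weights, the polynomials involved and the constants in the hypotheses. They depend neither on $\varepsilon$ nor on the policy. "For small $\varepsilon$" means below a bound computable from the same data.

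### 4.1 Adding a polynomial

Assign *levels* $\ell_j$ to the columns of each sweep, in the order $0,1,\dots,K-1,K-1,\dots,1,0$.

**Lemma 3.** *Let $A$ be a rational polynomial of degree at most $K$ with $A(0)=0$. There are weights for which a sweep performs $v\mapsto v+A(u)+O(\eta)$.*

*Proof.* Suppose first that $\eta=0$. The multipliers $\lambda_j$ of the sweep have product $1$. A positive column of level $\ell$ and weight $h$ has additive term $hu/q$, which the later columns multiply by $q^{\ell+1}$. A negative column has additive term $-hu$, which they multiply by $q^\ell$. So the sweep performs

$$v\ \longmapsto\ v+u\sum_j s_jh_jq^{\ell_j}.\tag{2}$$

Each level occurs once with each sign. Expand $A(u)/u$ in the basis $1,q,\dots,q^{K-1}$, and write each coefficient as a difference of two weights that are at least $2V$.

For a general policy, the composed map is smooth on the compact set given by $|v|\le V$ and $u_j\in[0,1/10]$. Replacing each $u_j$ by $u$ therefore changes its value by $O(\eta)$. ∎

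We call this sweep `add(A)`.

### 4.2 Forcing the policy to be nearly uniform

An exact test for $\eta=0$ would not survive perturbations. We instead compare $\eta$ with a high power of $u$. The computation of that power is itself perturbed by $\eta$, so we control its error to first order.

**Lemma 4.** *There is a program `Lock` with $4(m+1)$ rows, all acted on by column $0$, such that the following hold for small $\varepsilon$ and initial value $v=O(\varepsilon(u^K+\eta))$.*

1. *If the agent passes, then $\eta\le3u^K$ and the final value is $O(\varepsilon u^K)$.*
2. *If $\eta=0$ and $u>0$, the agent passes strictly.*

*Proof.* A *block* consists of two consecutive rows, with weights $\mathbf h=(h_0,\dots,h_m,h'_0,\dots,h'_m)$. It performs $v\mapsto\mu v+\Phi_{\mathbf h}(u,\xi)$, where $\mu=(\lambda_0\cdots\lambda_m)^2$. By (1) and (2), $\Phi_{\mathbf h}(u,0)=uD_{\mathbf h}(q)$, where

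$$D_{\mathbf h}(q)=-h_0q-h'_0+\sum_{j=1}^m s_j(qh_j+h'_j)\,q^{\ell_j}.$$

By (1), the differential of $\Phi_{\mathbf h}$ with respect to $\xi$ at the origin is

$$L_{\mathbf h}(\xi)=\sum_{j=1}^m s_j(h_j+h'_j)\,\xi_j.$$

On $[0,\varepsilon]^{m+1}$, the partial derivatives differ by $O(\varepsilon)$ from their values at the origin. The mean value theorem gives

$$\Phi_{\mathbf h}(u,\xi)=uD_{\mathbf h}(q)+L_{\mathbf h}(\xi)+O(\varepsilon\eta).\tag{3}$$

For the moment, allow weights of either sign. We claim that $(D_{\mathbf h},L_{\mathbf h})$ can be any pair consisting of a rational polynomial of degree at most $K$ and a rational linear form. Clearly $L_{\mathbf h}$ can be prescribed. Adding $(1,-1)$ to $(h_j,h'_j)$, for $j\ge1$, preserves it and adds $s_j(q-1)q^{\ell_j}$ to $D_{\mathbf h}$. Changing $h'_0$ preserves it and adds a constant. These polynomials span the required space, which proves the claim.

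To make the weights positive, let $\mathbf h^*$ have all entries equal to $1$, except that $h_1=h'_1=2$. Then $D_{\mathbf h^*}=0$. Since $D_{\mathbf h}$ and $L_{\mathbf h}$ are linear in $\mathbf h$, adding $H\mathbf h^*$ preserves $D_{\mathbf h}$ and adds the form $\Lambda=HL_{\mathbf h^*}$ to $L_{\mathbf h}$.

For each $i\in\{0,\dots,m\}$ and each sign, choose weights with $D_{\mathbf h}=\pm(1-q)^{K-1}$ and $L_{\mathbf h}=\xi_i$, where $\xi_0=0$. Add $H\mathbf h^*$ to all of them, with one common $H$ that makes every weight at least $2V$. By (3), the resulting block performs

$$v\ \longmapsto\ \mu v\pm u^K+\Lambda(\xi)+\xi_i+O(\varepsilon\eta).$$

Follow it by `assert` $\pm v\ge0$ and $v:=\varepsilon v$. The program `Lock` is the sequence of these $2(m+1)$ blocks.

By induction, the input of each block and the final value are $O(\varepsilon(u^K+\eta))$. If the agent passes, the two assertions for index $i$ give

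$$|\Lambda(\xi)+\xi_i|\le u^K+O(\varepsilon(u^K+\eta)).$$

Comparing with $i=0$ yields $\eta\le2u^K+O(\varepsilon(u^K+\eta))$. Hence $\eta\le3u^K$ for small $\varepsilon$, which proves item 1.

If $\eta=0$ and $u>0$, each asserted value is $\pm u^K(1+O(\varepsilon))$, with the required sign. All intermediate values are $O(\varepsilon)$. This proves item 2. ∎

### 4.3 Testing the distance to the integers

Write $\|x\|$ for the distance from $x$ to $\mathbb Z$. A *condition* is a pair $(P,g)$, where $g\ge1$ is an integer and $P\in\mathbb Q[t,t^{-1}]$ has degree $d\ge1$ and leading coefficient $c>0$. Then $W(u)=u^dP(1/u)$ is a polynomial with $W(0)=c$. Assume that

$$K\ge\max(2d+g+1,\ \deg W),\qquad V\ge2c+2.\tag{4}$$

The program `Near(P,g)` occupies four rows above the top of column $0$:

```
row ρ:     add(−u^d/2); add(0); assert v ≤ 0
row ρ+1:   Repeat:
               add(c − W)
               if v ≥ c then (v := v − c; exit)
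               add(W − c + u^d)
               assert v ≥ 0
row ρ+2:   add(u^(d+g) − u^d/2); assert v ≥ 0
row ρ+3:   add(−2u^(d+g)); add(0); assert v ≤ 0; v := εv
```

**Lemma 5.** *Let $\varepsilon$ be small, let $\eta\le3u^K$, and let the initial value be $O(\varepsilon u^{d+g})$.*

1. *If the agent passes `Near(P,g)`, then $u>0$, $\|P(1/u)\|\le2u^g$, and the final value is $O(\varepsilon u^{d+g})$.*
2. *If $\eta=0$, $u>0$ and $\|P(1/u)\|\le u^g/2$, the agent passes strictly.*

*Proof.* If $u=0$, then every $\lambda_j$ equals $1$ and the register stays at $0$, so the loop is never left. Assume that $u>0$ and put $t=1/u$.

Suppose that the exit test is reached after $n$ complete turns. Summing the errors of Lemma 3, at that moment we have

$$v-c=u^d\Big(n-P(t)-\tfrac12+O(\varepsilon u^g)+O\big((n+1)u^{K-d}\big)\Big).$$

The agent can stay in the loop only if this is nonpositive. Since $u^{K-d}\le\varepsilon$, for small $\varepsilon$ that requires $n/2\le P(t)+1$. So every $n$ that occurs is $O(u^{-d})$. By (4), the last error term is then $O(u^{K-2d})=O(\varepsilon u^g)$, and

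$$v-c=u^d\big(n-P(t)-\tfrac12+O(\varepsilon u^g)\big).\tag{5}$$

If the agent exits after $n$ turns, the last two assertions are applied to

$$u^d\big(n-1-P(t)+u^g+O(\varepsilon u^g)\big)\quad\text{and}\quad u^d\big(n-1-P(t)-u^g+O(\varepsilon u^g)\big).\tag{6}$$

Passing both implies $|P(t)-(n-1)|\le2u^g$. Both values are then $O(u^{d+g})$, and item 1 follows.

For item 2, let $n^*$ be the integer nearest to $P(t)$. It is nonnegative, because $t\ge1/\varepsilon$ is large. After $n$ complete turns the register is $u^d(n-\frac12+O(\varepsilon))$. This is negative on entry to the loop and positive on each return, as the assertions require. By (5), the exit test fails strictly for $n\le n^*$ and succeeds strictly for $n=n^*+1$. The first value in (6) is then positive and the second is negative. Throughout, the register stays within $O(\varepsilon)$ of $[0,c]$, and hence inside $(-V,V)$. ∎

## 5 Undecidability of synthesis

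We can now impose finitely many conditions on the single real number $t=1/u$. The next lemma, proved in Appendix B, shows that this is enough.

**Lemma 6.** *From a finite system of integer polynomial equations of degree one or two, one can compute a nonempty list of conditions and a number $T$ with the following properties.*

1. *If the system has an integer solution, there are arbitrarily large real $t$ with $\|P(t)\|\le\frac12t^{-g}$ for all listed $(P,g)$.*
2. *If $t\ge T$ satisfies $\|P(t)\|\le2t^{-g}$ for all listed $(P,g)$, the system has an integer solution with entries of absolute value at most $t^2$.*

*The length of the list, the integers $g$ and the absolute values of all exponents are bounded in terms of the numbers of equations and unknowns.*

**Theorem 1.** *There are a constant $n_0$ and an algorithm that turns a Turing machine $\mathcal M$ into a simple gridworld with at most $n_0$ regions, such that:*

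1. *there is a clean winning path;*
2. *if $\mathcal M$ halts on the empty input, some uniform policy wins cleanly, and so do all region-based policies sufficiently close to it;*
3. *otherwise, no region-based policy wins.*

*Proof.* We use the Davis–Putnam–Robinson–Matiyasevich theorem [8]: there is a fixed integer polynomial $F$ such that the machine with index $e$ halts on the empty input if and only if $F(e,x)=0$ has an integer solution $x$. Introduce an unknown for $e$ and one for each intermediate product. This gives a system of degree at most two, with fixed numbers of equations and unknowns.

Apply Lemma 6, and sort the conditions so that $d+g$ is nonincreasing. Choose the least $K$, and some $V$, satisfying (4) for all of them. Our program is `Lock`, followed by `Near(P,g)` for each condition in order, with $r_0=4(m+1)$. Finally, choose $\varepsilon\le1/T$ small enough for Lemmas 4 and 5, and apply Lemma 2. Both $K$ and the number of rows are bounded independently of $\mathcal M$. So is the number of regions.

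The ordering ensures that the final value of each routine meets the hypothesis of the next. If a region-based policy wins, the first items of Lemmas 4 and 5 show that $t=1/u\ge T$ satisfies $\|P(t)\|\le2t^{-g}$ for all conditions. By Lemma 6, $\mathcal M$ halts. This proves item 3.

If $\mathcal M$ halts, take $t>1/\varepsilon$ as in the first item of Lemma 6. The uniform policy with $u=1/t$ passes every routine strictly. This proves item 2.

For item 1, let the agent choose a new action at each crossing. In (1) we have $v+h\ge V$, so in one sweep it can change the register by any amount in $[-\varepsilon V,\varepsilon V]$. Outside the loops, it brings the register to $\pm\varepsilon V/4$, with the sign that the next assertion requires. Inside a loop, it raises the register during each first sweep by an amount in $[\varepsilon V/3,\varepsilon V/2]$, avoiding the value $c$, and keeps it unchanged during each second sweep. It eventually exits with a value in $(0,\varepsilon V/2]$. This run is strict and winning. ∎

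When the target is reachable, Lemma 1 lets us compute the optimal number of moves. We can then decide whether some region-based policy is optimal, or within a given factor of optimal. The next theorem shows that no computable factor is large enough to settle whether one wins.

**Theorem 2.**

1. *The existence of a winning region-based policy is $\Sigma^0_1$-complete. So is the existence of a winning uniform policy in a simple gridworld.*
2. *For every computable $f$, some gridworld of Theorem 1 has a winning region-based policy, but none that wins within $f(b,p)$ moves. Here $b$ is the bit size of the gridworld and $p$ is the length of its shortest winning path.*
3. *For every computable $f\ge1$, there is a gridworld of Theorem 1, of bit size $b$, in which drawing each $\theta$ independently and uniformly gives a winning policy with probability strictly between $0$ and $1/f(b)$.*

*Proof.* Item 1 follows from Lemma 1 and Theorem 1.

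If item 2 failed for some $f$, we could compute $p$ and apply Lemma 1 with the bound $f(b,p)$. This would decide halting.

For item 3, the winning policies form a countable union of semialgebraic sets, which has positive measure when $\mathcal M$ halts. Suppose that this measure is then always at least $1/f(b)$. Some winning policy must have $\theta\ge1/(2f(b))$ in column $0$, so that $t\le2f(b)/\varepsilon$. Lemma 6 now gives a computable bound on an integer solution. A finite search would again decide halting. ∎

The double pass triangle of [12] is solved with two actions in one region, so it is natural to allow a few. A *$k$-action path* uses at most $k$ directions in each region, and makes consecutive moves in different regions. The second requirement says that the agent picks one action per visit; without it, two directions could imitate all those between them. The choice at each visit may depend on the whole history.

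**Theorem 3.** *For every fixed $k\ge1$, the existence of a winning $k$-action path is undecidable, already for simple gridworlds whose number of regions is bounded in terms of $k$.*

The proof is in Appendix C.

## 6 Conclusions and future work

A region-based policy is only a table with one entry per region, and a uniform policy is a single number. Yet no algorithm can tell whether either kind suffices, even in gridworlds where a winning path is easy to describe. The difficulty comes from reusing a constant an unbounded number of times. A smaller policy language can therefore have a harder synthesis problem.

We have not tried to optimise $n_0$. Although one parameter suffices, our construction uses it in many regions, and we do not know whether the problem is decidable with a single free region. The cancellations in (2) also use free regions of both kinds. We leave open the case of uniform policies when every free region allows $\{\mathtt{RIGHT},\mathtt{UP}\}$.

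## Appendix A. Drawing a ring: proof of Lemma 2

Each stage occupies a vertical slab. The agent enters it on the left and leaves it on the right, in both cases on a $\mathtt{RIGHT}$ conveyor. Heights on each side of a slab are measured from a baseline. By convexity, we may merge consecutive moves made in the same region.

**Columns.** A positive column occupies the slab $-Y-1\le x\le0$. Its free region is the trapezoid

$$1\le y\le Z,\qquad -y\le x\le-(1-\gamma)y,$$

with directions $\{\mathtt{RIGHT},\mathtt{UP}\}$. The two remaining parts of the strip $1\le y\le Z$ are $\mathtt{RIGHT}$ conveyors. So is the strip $Z+1\le y\le Y$, when present.

Every nonzero action points into the trapezoid along its left side, and out of it along its right side. Suppose that a move $\tau(1-\theta,\theta)$ leads from $(-y,y)$ to $(-(1-\gamma)y',y')$. Adding the two coordinate equations gives $\tau=\gamma y'$. Hence $y'-y=\gamma\theta y'$, that is, $y'=y/(1-\gamma\theta)$.

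A negative column is the mirror image under $x\mapsto-x$. Its free region allows $\{\mathtt{RIGHT},\mathtt{DOWN}\}$, and its conveyors still point $\mathtt{RIGHT}$. A move $\tau(1-\theta,-\theta)$ from $((1-\gamma)y,y)$ to $(y',y')$ has $\tau=\gamma y$, so $y'=(1-\gamma\theta)y$.

**Junctions.** A junction with $n$ pieces occupies the slab $0\le x\le2n+1$. Its output baseline is raised by $H=Y+2$. For piece $i$, put $x_i=2(n-i)+1$ and draw the two segments

$$S_i=[(x_i+1,a_i),(x_i,b_i)],\qquad S'_i=[(x_i+1,H+c_i),(x_i,H+d_i)].$$

Use three trapezoidal conveyors: $\mathtt{RIGHT}$ from the left side of the slab to $S_i$, then $\mathtt{UP}$ from $S_i$ to $S'_i$, then $\mathtt{RIGHT}$ from $S'_i$ to the right side. Together they carry $[a_i,b_i]$ to $[c_i,d_i]$ by an increasing affine map, which must be $f_i$.

The pieces are ordered, and the intervals $[x_i,x_i+1]$ are disjoint and decrease with $i$. So conveyors of different pieces have disjoint interiors. They can touch only along an input line of height $b_i=a_{i+1}$, or along an output line of height $d_i=c_{i+1}$. On such an input line the agent can turn up at $S_{i+1}$ or at $S_i$, which gives $f_{i+1}(a_{i+1})$ or $f_i(b_i)$. On such an output line it can only continue to the right. The possible passages are therefore exactly those of the junction.

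**Closing the ring.** Place the slabs side by side, with matching baselines. Join the final heights $[1,Y]$ to the initial heights $[1,Y]$ by a corridor passing below the slabs. It consists of five conveyors, pointing $\mathtt{RIGHT}$, $\mathtt{DOWN}$, $\mathtt{LEFT}$, $\mathtt{UP}$ and $\mathtt{RIGHT}$, which meet along $45^\circ$ diagonals. This corridor preserves heights. The initial state lies inside its last conveyor, at the initial height. The target is a unit square attached to the last slab at heights $[Y+1,Y+2]$.

Enclose the drawing in a square, and cut the unused area into convex walls along the lines supporting the sides drawn so far. The number of walls is bounded in terms of the number of these sides. A run that uses only interior points passes from each region to the next transversally, through the interior of their common edge. Its path is therefore clean. ∎

## Appendix B. Many integers in one real number: proof of Lemma 6

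Let the unknowns be $x_1,\dots,x_n$. Put

$$a=2^n,\qquad M=4a,\qquad Q=M!,\qquad w_i=3a+2^i,\qquad S=\{w_1,\dots,w_n\},\qquad \tau=t^4.$$

Then $3a+2\le w_i\le M$. The numbers $w_i$ and $w_i+w_{i'}$, for $i\le i'$, are pairwise distinct. We will store the unknowns as digits of $\tau^M$ in an integer base $N$ close to $\tau$. Their products will then appear in other powers of $\tau$.

**The conditions.** To each monomial $\mathfrak m$ of degree at most two, attach an exponent $j_{\mathfrak m}$ and a positive integer $\kappa_{\mathfrak m}$:

| $\mathfrak m$ | $j=j_{\mathfrak m}$ | $\kappa_{\mathfrak m}$ |
|---|---|---|
| $1$ | $-1$ | $2M^2$ |
| $x_i$ | $w_i-1$ | $2Mj$ |
| $x_i^2$ | $2w_i-1$ | $j(j-M)$ |
| $x_ix_{i'}$, $i<i'$ | $w_i+w_{i'}-1$ | $2j(j-M)$ |

Let $C$ be the product of all the $\kappa_{\mathfrak m}$. For an equation $E=\sum e_{\mathfrak m}\mathfrak m=0$, define

$$P_E=\sum_{\mathfrak m}e_{\mathfrak m}\,\frac{C}{\kappa_{\mathfrak m}}\,2M^2\tau^{j_{\mathfrak m}}.$$

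This has positive degree. After replacing $E$ by $-E$ if necessary, its leading coefficient is positive. The list consists of:

- (a) $(\tau/Q,\ 12a)$;
- (b) $(\frac Mj\tau^j,\ g_j)$ for $1\le j<M$, where $g_j=3$ if $j+1\in S$ and $g_j=5$ otherwise;
- (c) $(\tau^M,\ 4M+4)$;
- (d) $(P_E,\ 5)$ for each equation $E$.

The length of the list and its exponents are bounded as claimed.

**Two expansions.** Below, $\equiv$ denotes congruence modulo $1$. Suppose that $N$ is a large multiple of $Q$, and that $\tau^M=N^M(1+B)$ with $B=O(N^{-3a-1})$. Then $N\sim t^4$ and $\tau^j=N^j(1+B)^{j/M}$. For $1\le j\le M$, the number $\frac MjN^j$ is an integer and $N^jB^2=O(N^{-2})$. Hence

$$\tfrac Mj\tau^j\equiv N^jB+O(N^{-2}),\tag{7}$$

with no error term when $j=M$.

Suppose moreover that

$$B=\sum_i b_iN^{-w_i}+O(N^{-2M-1})\quad\text{for integers } b_i=O(t).\tag{8}$$

For $1\le j<2M$ we have $N^jB^3=O(N^{-2})$, so

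$$2M^2\tau^j=N^j\big(2M^2+2MjB+j(j-M)B^2\big)+O(N^{-2}).$$

Dropping the error term of (8) changes the right side by $O(N^{-2})$. What remains is a Laurent polynomial in $N$, with integer coefficients of size $O(t^2)$. Its nonnegative powers are integers, and its powers below $-1$ contribute $O(t^{-6})$.

For $j=j_{\mathfrak m}$ with $\mathfrak m\ne1$, the coefficient of $N^{-1}$ is $\kappa_{\mathfrak m}\mathfrak m(b)$, because the $w_i$ and their pairwise sums are distinct. Thus $2M^2\tau^{j_{\mathfrak m}}\equiv\kappa_{\mathfrak m}\mathfrak m(b)/N+O(t^{-6})$. This also holds for $\mathfrak m=1$, since $\tau^{-1}=N^{-1}+O(N^{-2})$. Taking integer combinations gives

$$P_E(t)\equiv C\,E(b)/N+O(t^{-6}).\tag{9}$$

**Proof of item 1.** Fix a solution $b$. In this paragraph the constants may depend on $b$. Let $N$ tend to infinity through multiples of $Q$, and set

$$B=\sum_ib_iN^{-w_i},\qquad \tau=N(1+B)^{1/M},\qquad t=\tau^{1/4}.$$

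- For (a), $\tau-N=O(N^{-3a-1})=o(t^{-12a})$.
- For (b), equation (7) gives a distance of $O(t^{-4})$ when $j+1\in S$, and of $O(t^{-8})$ otherwise.
- For (c), $\tau^M$ is an integer.
- For (d), equation (9) gives a distance of $O(t^{-6})$.

So every distance is eventually at most $\frac12t^{-g}$.

**Proof of item 2.** Here all constants are computable from the system. By (a), there is a multiple $N$ of $Q$ with $\tau=N+O(\tau^{-3a})$. Hence $B=(\tau/N)^M-1$ is $O(N^{-3a-1})$, and (7) applies.

For $0\le j\le M$, let $\varphi_j$ be $N^jB$ minus a nearest integer. For large $t$ we have $\varphi_0=B$. The numbers $\beta_w=N\varphi_{w-1}-\varphi_w$ are integers, and telescoping gives

$$B=\sum_{w=1}^M\beta_wN^{-w}+\varphi_MN^{-M}.$$

By (c), $\varphi_M=O(N^{-M-1})$. By (b) and (7), for $j<M$ we have $\varphi_j=O(t^{-3})$ when $j+1\in S$, and $\varphi_j=O(t^{-5})$ otherwise. For $j=0$ this follows from the bound on $B$.

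Therefore $\beta_w=O(t)$ for $w\in S$, and $\beta_w=O(1/t)$ for $w\notin S$. For large $t$ the latter integers vanish, so (8) holds with $b_i=\beta_{w_i}$.

Now (d) and (9) give $\|C\,E(b)/N\|=O(t^{-5})$. Since $C\,E(b)/N=O(t^{-2})$, its nearest integer is $0$. So $E(b)=O(1/t)$, and this integer vanishes for large $t$. Also $|b_i|\le t^2$ for large $t$. Each of the finitely many thresholds used is computable, and we let $T$ be their maximum. ∎

## Appendix C. Several actions per region: proof of Theorem 3

We modify the construction of Theorem 1 so that the agent must spend $k-1$ actions in each free region before the computation starts.

Give the columns thickness $1/10$. The number $\varepsilon$ is now only a constant of the program, and we require $\varepsilon<1/(20k)$. Choose all weights in `Lock` and `Near` to be at least $100kV$, as the proofs of Lemmas 3 and 4 allow. Put the following three parts before `Lock`, and increase $r_0$ so that column $0$ acts on them and on `Lock`.

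1. For each $i=1,\dots,k-1$, a row with all weights $2V$. After each crossing, apply the inverse of the map (1) for the value $u_j=i/(10k)$, and assert $|v|\le\varepsilon$.
2. A block with weights $2V\mathbf h^*$, with the assertion $|v|\le\varepsilon$ after each crossing.
3. A block with $D_{\mathbf h}=(1-q)^{K-1}$, followed by `assert` $v\ge0$. Then a block with $D_{\mathbf h}=-2(1-q)^{K-1}$, followed by `assert` $v\le0$ and $v:=\varepsilon v$. Both blocks have weights at least $100kV$.

Consider a winning $k$-action path. Each of its crossings is a single move. Suppose that a crossing in row $i$ of part 1, or in part 2 with $i=0$, uses the value $u'$. The register lies in $[-\varepsilon,\varepsilon]$ before the crossing and after the following junction. So the ratio $(1-u')/(1-i/(10k))$ lies between $(h-\varepsilon)/(h+\varepsilon)$ and its inverse, where $h\ge4$ is the weight. Hence $|u'-i/(10k)|\le\varepsilon$.

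These $k$ windows are disjoint. In each column $j$, the path therefore uses exactly one value $u_j\le\varepsilon$, and all its other values exceed $1/(20k)$.

From part 3 onwards, a value above $1/(20k)$ would change the register by more than $99kV/(20k)>2V$, and the agent would be stuck. So the rest of the path follows the region-based policy $(u_0,\dots,u_m)\in[0,\varepsilon]^{m+1}$, and the estimates of Section 4 apply.

Let $v_1\ge0$ and $v_2\le0$ be the values asserted in part 3. By (3), $v_2=\mu v_1-2u^K+O(\eta)$ with $\mu>0$. Hence $v_2=O(u^K+\eta)$, and the input $\varepsilon v_2$ of `Lock` satisfies the hypothesis of Lemma 4. As in Theorem 1, $\mathcal M$ halts.

Conversely, suppose that $\mathcal M$ halts. Use the values $i/(10k)$ in part 1, which keeps the register at $0$ after each junction. Then follow the uniform policy with $u=1/t$, where $t$ comes from Lemma 6 and is large enough for the assertions of part 2 to hold strictly. Since $D_{\mathbf h^*}=0$, part 2 ends with $v=0$. Part 3 gives $v_1=u^K>0$ and $v_2=(q^2-2)u^K<0$. The remaining routines are passed strictly by Lemmas 4 and 5. The result is a winning $k$-action path. ∎
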